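# When Do Poisson Process Radial Basis Function Networks Decouple Exactly? A Sharp Criterion at the Peak of the Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson process radial basis function networks narrow their hidden units where the units are dense, so that the lengthscale can vary while the amplitude variance stays roughly constant. We ask whether the variance can be exactly constant. The answer depends on the shape of the intensity at its maximum. In dimension $D$, a nonconstant intensity with constant variance can stay within $O(\Omega(r))$ of its maximum, at distance $r$ from a peak, if and only if $\int_0 r^{D-1}\Omega(r)^{-D/2}dr<\infty$. A twice differentiable peak therefore rules out exact decoupling, although everywhere differentiable examples exist. Moreover, any slowly varying smooth periodic intensity can be made exactly decoupled by changing it on a small set, whose size we determine up to constants. We also find the asymptotically smallest variance error in a transition between two lengthscales.

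## 1 Introduction

A useful prior over functions lets its user choose amplitude and lengthscale separately. Coker, Pradier and Doshi-Velez (2019, 2020) designed Poisson process radial basis function networks (PoRB-Nets) for this purpose. The centers of the hidden units form a Poisson process, and the width of each unit is determined by the intensity at its center. For a constant intensity, adding units and narrowing them cancel exactly, apart from boundary effects. For a varying intensity, their simulations show approximate cancellation.

Is the cancellation ever exact for a varying intensity? A second-order expansion suggests not, since the leading error is the Laplacian of the squared width. But an expansion cannot exclude intensities that vary on the scale of the units themselves. We show that exact solutions exist, and that the obstruction to them sits at a single point.

Our contributions are: (i) a necessary and sufficient integral test, in every dimension, for how flat the peak of an exactly decoupled intensity can be; (ii) a proof that slowly varying periodic intensities can be made exactly decoupled by a modification of optimal order; and (iii) the sharp cost, in variance error, of passing between two lengthscales.

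## 2 Related Work

**Priors with input-dependent lengthscale.** Coker et al. (2019, 2020) prove variance stationarity, up to boundary terms, for homogeneous intensities. Nonstationary Gaussian processes obtain constant variance by attaching the width to the input and normalizing (Paciorek and Schervish, 2004). We keep the PoRB-Net rule, in which the width belongs to the center and all weights have the same variance.

**Variable-bandwidth kernels.** The variance of a PoRB-Net has the same form as the mean of a variable-bandwidth density estimator under a uniform density. Small-bandwidth expansions of that mean are well known (Abramson, 1982; Terrell and Scott, 1992; Berry and Harlim, 2016), and our Lemma 2 is a simple case. Our main question concerns zero bias at a fixed bandwidth.

**Cancellation in Gaussian mixtures.** Different location-scale mixing measures can give the same density. Nguyen and Nguyen (2026) use heat potentials to characterize the compact supports on which this happens in one dimension, and exhibit a smooth graph among them. Their problem is linear: the support is given and the weights are free. Here the weights are fixed and the graph is the unknown. We share with them the standard fact that sources in the range of the adjoint heat operator cancel.

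**Oscillation and control.** Our construction uses two known tools: approximation of mixtures by rapidly oscillating functions (Young, 1969), and null controllability of the heat equation (Lebeau and Robbiano, 1995; Fursikov and Imanuvilov, 1996). Building an exact solution by successive oscillations is in the spirit of Nash (1954).

## 3 Background

**PoRB-Nets.** Call an intensity $\lambda$ on $\mathbb R^D$ *admissible* if it is Borel, bounded, and bounded away from zero. Let $\{c_k\}$ be a Poisson process with this intensity, and set
$$f(x)=b+\sum_k w_k\exp(-s_k^2|x-c_k|^2),\qquad s_k^2=s_0^2\lambda(c_k)^{2/D},$$
with independent $b\sim\mathcal N(0,\sigma_b^2)$ and $w_k\sim\mathcal N(0,(2s_0^2/\pi)^{D/2}\sigma_w^2)$. For $D=1$ this is the model of Coker et al. on an unbounded region, up to a constant factor in the weight variance. In general, $2/D$ is the exponent that decouples constant intensities.

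**Covariance.** Let $p_h$ be the density of $\mathcal N(0,hI_D)$, and define the *squared width*
$$t(c)=\lambda(c)^{-2/D}/(4s_0^2).$$
Appendix A shows that $\operatorname{Cov}(f(x-d/2),f(x+d/2))=\sigma_b^2+\sigma_w^2K_t(x,d)$, where
$$K_t(x,d)=\int e^{-|d|^2/(8t(c))}\,p_{t(c)}(x-c)\,dc.\tag{1}$$
The amplitude variance is thus governed by
$$V_t(x)=K_t(x,0)=\int p_{t(c)}(x-c)\,dc .$$

**Exact decoupling.** An admissible intensity is *exactly decoupled* if $V_t$ is constant. The constant must be $1$ (Lemma 1). Since $V_t$ is real analytic, it is equivalent to ask for constant variance on any nonempty open set of inputs.

## 4 A Criterion for Exact Decoupling

Let $\Omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and zero only at $0$. We say that $\lambda$ has an *$\Omega$-peak* at $c_0$ if
$$\lambda(c_0)=\sup\lambda\quad\text{and}\quad\lambda(c_0)-\lambda(c)=O(\Omega(|c-c_0|))\ \text{ as }c\to c_0 .$$
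Define
$$I(\Omega)=\int_0^1 r^{D-1}\,\Omega(r)^{-D/2}\,dr .$$

**Theorem 1 (Peak criterion).** *Fix $s_0>0$.*

*(a) If $I(\Omega)=\infty$, every exactly decoupled intensity with an $\Omega$-peak is constant almost everywhere.*

*(b) If $I(\Omega)<\infty$, there is a nonconstant, continuous, $\mathbb Z^D$-periodic, exactly decoupled intensity that has an $\Omega$-peak at $0$ and is $C^\infty$ outside $\mathbb Z^D$.*

The proofs are in Appendices B and C. The idea is as follows. Put $\tau=t-\min t$. Exact decoupling means that the random step $c\mapsto c+\sqrt{\tau(c)}Z$, with $Z$ standard Gaussian, preserves Lebesgue measure. A small ball around the peak receives mass from far away, so a fixed fraction of its own points must take steps long enough to leave it. Those steps add density at the peak. Summing over scales gives $I(\Omega)<\infty$.

For the converse, we first solve the problem with a random width at each center. We then replace the randomness by rapid oscillation, on one annulus around the peak at a time. Each replacement creates a small error, which we cancel exactly using narrower units in the next annulus.

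**Corollary 1 (Smooth intensities are rigid).** *A continuous exactly decoupled intensity is constant if it is twice differentiable at a global maximum. It is also constant if it has a Lipschitz gradient, whether or not its supremum is attained.*

The priors in Theorem 1(b) are not stationary: their correlations depend on location (Lemma 3).

## 5 Amplitude, Lengthscale, and the Cost of Decoupling

**Small modifications give exact decoupling.** For a fixed intensity, large $s_0$ is the regime in which the intensity varies slowly compared with the units. In this regime exact solutions are plentiful.

**Theorem 2 (Correction on a small set).** *Let $\lambda$ be positive, $C^\infty$ and $\mathbb Z^D$-periodic, and let $I(\Omega)<\infty$. There is $C=C(\lambda)$ such that, for all large $s_0$, some intensity $\tilde\lambda$ has all the properties in Theorem 1(b) and satisfies*
$$\big|\{\tilde\lambda\ne\lambda\}\cap[0,1]^D\big|\le Cs_0^{-2},\qquad \sup_{x,d}|K_{\tilde t}(x,d)-K_t(x,d)|\le Cs_0^{-2},$$
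*where $\tilde t$ is its squared width. If $\lambda$ is nonconstant, neither order can be improved.*

The modified prior has constant variance and keeps the original covariance, including its input-dependent lengthscale, up to $O(s_0^{-2})$.

**Transitions have an unavoidable cost.** Let $D=1$ and $0<t_-<t_+$. Consider Borel functions $t:\mathbb R\to[t_-,t_+]$ equal to $t_-$ on $(-\infty,0]$ and to $t_+$ on $[L,\infty)$. Let $\mathcal E(L)$ be the infimum of $\|V_t-1\|_\infty$ over them.

**Theorem 3 (Optimal transition).** *As $L\to\infty$,*
$$\mathcal E(L)=(2+o(1))\,\frac{t_+-t_-}{L^2}.$$

The bound is approached by making the squared width follow two smoothed parabolic arcs, so roughness brings no gain to leading order. The proof is in Appendix B.

## 6 Examples

**Piecewise constant intensities.** Coker et al. use step functions to adjust uncertainty in gaps of the data. An admissible step function with finitely many steps is flat around one of its maximizers. Unless it is constant, it is not exactly decoupled.

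**Sigmoidal Gaussian Cox processes.** Let $\lambda=\lambda^*\operatorname{sigmoid}(g)$, where $g$ is a periodic Gaussian process with nonconstant $C^2$ paths. Conditionally on $\lambda$, the variance is almost surely nonconstant on every open set.

**The borderline.** Take $\Omega(r)=r^2\log^\gamma(1/r)$ near zero. Nonconstant exact solutions with an $\Omega$-peak exist precisely when $\gamma>2/D$. Those given by Theorem 1(b) are differentiable everywhere.

## 7 Discussion

Theorem 1 is sharp for regularity at the peak. It does not settle every global smoothness class. Our examples oscillate rapidly near the peak, and we do not know whether Lipschitz or $C^1$ examples exist. The construction is an existence proof, and we do not propose it as an inference method. Both directions use the Gaussian semigroup, so other activations would need different arguments.

## 8 Conclusion

The approximate decoupling observed for PoRB-Nets cannot be exact for a nonconstant intensity with a twice differentiable peak. It can be exact for slightly sharper peaks, and a single integral separates the two cases.

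## Appendix A: Covariance

The weights are independent and centered, so Campbell's formula gives
$$\operatorname{Cov}(f(x_1),f(x_2))=\sigma_b^2+\sigma_w^2\int\Big(\frac{2s_0^2}{\pi}\Big)^{D/2}\lambda(c)\exp\Big(-\frac{|x_1-c|^2+|x_2-c|^2}{4t(c)}\Big)dc .$$
The factor before the exponential is $(2\pi t(c))^{-D/2}$. For $x_{1,2}=x\mp d/2$, the numerator is $2|x-c|^2+|d|^2/2$. This proves (1).

**Lemma 1 (Conservation law).** *For an admissible intensity, let*
$$M(x)=\int\!\!\int_0^{t(c)}p_h(x-c)\,dh\,dc .$$
*Then $M$ is continuous, $\inf t\le M\le\sup t$, and $\frac12\Delta M=V_t-1$ in distributions. If $V_t$ is constant, then $V_t=1$ and $M$ is constant.*

*Proof.* Continuity and the bounds follow from $M=\int_0^\infty p_h*1_{\{t>h\}}\,dh$. For a test function $\varphi$,
$$\int M\,\tfrac12\Delta\varphi=\int\!\!\int_0^{t(c)}\partial_h(p_h*\varphi)(c)\,dh\,dc=\int(V_t-1)\varphi .$$
If $V_t\equiv v$, then $M-(v-1)|x|^2/D$ is harmonic with polynomial growth, hence a polynomial. So $M$ is a bounded polynomial. It is constant, and $v=1$. ∎

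**Lemma 2 (Slow variation).** *Suppose $\theta>0$ is bounded away from zero and has bounded continuous derivatives of orders $0$ through $3$. Then, uniformly in $x$,*
$$V_{\epsilon\theta}=1+\tfrac\epsilon2\Delta\theta+O(\epsilon^{3/2}),$$
*with a constant depending only on $D$ and these bounds.*

*Proof.* We have $V_{\epsilon\theta}(x)=g(\sqrt\epsilon)$ with $g(y)=\int p_{\theta(x+yz)}(z)\,dz$. Gaussian decay bounds $g'''$ uniformly. Also $g^{(j)}(0)=\int(z\cdot\nabla_x)^jp_{\theta(x)}(z)\,dz$. Taking the $x$-derivatives outside the integral gives $g(0)=1$, $g'(0)=0$ and $g''(0)=\Delta\theta(x)$. ∎

**Lemma 3 (Nonstationarity).** *If an admissible intensity is $\mathbb Z^D$-periodic and $K_t(x,d)$ does not depend on $x$ for any $d$, then $t$ is constant almost everywhere.*

*Proof.* Taking Fourier coefficients in (1), for $k\in\mathbb Z^D\setminus\{0\}$ we get
$$\int_{[0,1]^D}g(t(c))\,e^{2\pi ik\cdot c-2\pi^2|k|^2t(c)}\,dc=0$$
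whenever $g(h)=e^{-y/h}$ with $y\ge0$. By Stone–Weierstrass this holds for every continuous $g$ on $[\inf t,\sup t]$. The choice $g(h)=he^{2\pi^2|k|^2h}$ shows that all nonzero modes of $t$ vanish. ∎

## Appendix B: Proof for rigidity

Write $B_r$ for the open ball of radius $r$ about $0$.

**Proof of Theorem 1(a).** Place the peak at $0$, and let $\tau=t-t(0)\ge0$. By admissibility, $\tau(c)\le C\Omega(|c|)$ near $0$. Suppose $\tau$ is not almost everywhere zero. We show that $I(\Omega)<\infty$.

*Step 1: Remove the smallest width.* Define
$$\Pi(A)=\int\Pr\big(c+\sqrt{\tau(c)}Z\in A\big)\,dc .$$
Since $\tau$ is bounded, $\Pi$ gives uniformly bounded mass to unit balls, so it is tempered. By Lemma 1, $p_{t(0)}*\Pi=V_t=1$. The Fourier transform of a Gaussian never vanishes, so $\Pi$ is Lebesgue measure.

In particular, $\int_{\{\tau>0\}}p_{\tau(c)}(x-c)\,dc\le1$ for almost every $x$. Fatou's lemma, along such points $x\to0$, gives
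$$\int_{\{\tau>0\}}p_{\tau(c)}(c)\,dc\le1.\tag{2}$$

*Step 2: Balance the flow through small balls.* There is a bounded set of positive measure, at positive distance from $0$, on which $\tau$ is bounded away from zero. For some $\gamma>0$ and all small $r$, this set sends mass at least $3\gamma r^D$ into $B_r$. Since $\Pi(B_r)=|B_r|$, at least as much mass leaves:
$$\int_{B_r}\Pr\big(c+\sqrt{\tau(c)}Z\notin B_r\big)\,dc\ge3\gamma r^D .$$
Let $0<\alpha<1$. Points with $|c|<\alpha r$ contribute at most $\alpha^D|B_r|$. Points with $\tau(c)<\alpha r^2$ contribute at most
$$\int_{B_r}\Pr\big(|c|\ge r(1-\sqrt\alpha|Z|)\big)\,dc\le D\sqrt\alpha\,\mathbb E|Z|\,|B_r| .$$
Fix $\alpha$ so that both bounds are at most $\gamma r^D$. Then, for all $r$ below some $r_1>0$,
$$E_r=\{c:\alpha r\le|c|<r,\ \tau(c)\ge\alpha r^2\}\quad\text{has}\quad|E_r|\ge\gamma r^D .$$

*Step 3: Sum over scales.* On $E_r$ we have $p_{\tau(c)}(c)\ge(2\pi C\Omega(r))^{-D/2}e^{-1/(2\alpha)}$. A point $c$ can belong to $E_r$ only when $|c|<r\le|c|/\alpha$. By Fubini and (2), for some $\gamma'>0$,
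$$\gamma'\int_0^{r_1}r^{D-1}\Omega(r)^{-D/2}\,dr\le\int_0^{r_1}\!\!\int_{E_r}p_{\tau(c)}(c)\,dc\,\frac{dr}r\le\log\frac1\alpha .$$
Hence $I(\Omega)<\infty$. ∎

**Proof of Corollary 1.** The first claim is Theorem 1(a) with $\Omega(r)=r^2$.

For the second, choose $x_n$ with $\lambda(x_n)\to\sup\lambda$. A bounded function with Lipschitz gradient has bounded gradient. So a subsequence of $\lambda(x_n+\cdot)$ converges locally in $C^1$ to an admissible intensity with Lipschitz gradient and a maximum at $0$. The limit is exactly decoupled by dominated convergence, and is therefore constant by Theorem 1(a).

Dominated convergence now gives $M(x_n)\to\inf t$ along the subsequence. By Lemma 1, $M\equiv\inf t$. Since
$$M(x)-\inf t=\int\!\!\int_{\inf t}^{t(c)}p_h(x-c)\,dh\,dc,\tag{3}$$
this forces $t\equiv\inf t$. ∎

**Proof of Theorem 3.** Let $e=\|V_t-1\|_\infty$, so that $|M''|\le2e$. By (3) and Gaussian tails, $M-t_-$ and $M'$ are exponentially small in $L$ at $-\sqrt L$, uniformly in $t$. The same holds for $M-t_+$ and $M'$ at $L+\sqrt L$. Between these points, $|M'|$ is at most $2e$ times the distance to the nearer one, plus an exponentially small term. Integrating,
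$$t_+-t_-\le\tfrac e2\,(L+2\sqrt L)^2+o(1),$$
which is the lower bound.

For the upper bound, fix $\delta>0$. Join $t_-$ to $t_+$ by two symmetric parabolic arcs on a slightly smaller interval than $[0,1]$, and mollify. This gives a smooth monotone $\theta$, equal to $t_-$ on $(-\infty,0]$ and to $t_+$ on $[1,\infty)$, with $|\theta''|\le(4+\delta)(t_+-t_-)$. For $t(c)=\theta(c/L)$ we have $V_t(x)=V_{\theta/L^2}(x/L)$. Apply Lemma 2 and let $\delta\to0$. ∎

## Appendix C: Proof for existence

### Definitions and notation

- $\mathbb T=\mathbb R^D/\mathbb Z^D$, and $|c|$ is the distance to $0$. We work on $\mathbb T\times[0,1]$ with coordinates $(c,h)$, and identify densities with measures.
- $\Lambda_k=2\pi^2|k|^2$ and $e_k(c,h)=e^{2\pi ik\cdot c-\Lambda_kh}$ for $k\in\mathbb Z^D$.
- For a finite signed measure, $\hat\mu(k)=\int e_k\,d\mu$. It is *balanced* if $\hat\mu(k)=0$ for all $k\ne0$.
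- A *mixture* is a measure $\mu=\nu_c(dh)\,dc$, where each $\nu_c$ is a probability measure. Its *tail* is $q(c,h)=\nu_c((h,1])$. For $k\neq0$ we have $\hat\mu(k)=-\Lambda_k\hat q(k)$, so a mixture is balanced exactly when its tail is.
- $[\tau]$ is the mixture $\delta_{\tau(c)}(dh)\,dc$ on the graph of $\tau$.
- $\kappa(h)$ is a fixed smooth probability density with compact support in $(1/2,1)$.

For $t_0>0$, the Fourier coefficients of $V_{t_0+\tau}$ are $e^{-\Lambda_kt_0}\widehat{[\tau]}(-k)$. Thus
$$[\tau]\text{ balanced}\ \Longrightarrow\ V_{t_0+\tau}\equiv1 .\tag{4}$$
Let $\mathcal L=\partial_h+\frac12\Delta$. Since $\partial_he_k=\frac12\Delta e_k$, every $u$ that is $C^2$ in $c$ and $C^1$ in $h$ satisfies
$$\frac d{dh}\int_{\mathbb T}u\,e_k\,dc=\int_{\mathbb T}(\mathcal Lu)\,e_k\,dc .\tag{5}$$

### C.1 Supporting results

We use the following known theorem (Lebeau and Robbiano, 1995; Fursikov and Imanuvilov, 1996; see also Egidi and Veselić, 2018, for periodic boundary conditions).

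**Theorem 4 (Null controllability).** *Let $U\subset\mathbb T$ be nonempty and open, and let $R>0$. There is $C$ such that, for every $y\in L^2(\mathbb T)$, some $v\in L^2(U\times(0,R))$ with $\|v\|_2\le C\|y\|_2$ makes the solution of*
$$\partial_rY=\tfrac12\Delta Y+v1_U,\qquad Y(\cdot,0)=y,$$
*vanish at time $R$.*

The next lemma is a smooth form of the classical mean value property for the heat equation.

**Lemma 4 (Spreading a point mass).** *For $0<\rho\le1$ there is a smooth $S_\rho$ on $\mathbb T\times\mathbb R$, supported in $\{|c|\le\rho,\ -\rho^2/2\le h\le0\}$, such that*
$$\int S_\rho(c-c',h-h')\,e_k(c,h)\,dc\,dh=e_k(c',h')\quad\text{for all }k,c',h'.$$
*Moreover $|S_\rho|\le C_S\rho^{-D-2}$ and $|\partial_hS_\rho|\le C_S\rho^{-D-4}$, with $C_S$ depending only on $D$.*

*Proof.* On $\mathbb R^D\times\mathbb R$, the function $G(c,h)=p_{-h}(c)1_{\{h<0\}}$ is smooth off the origin and satisfies $\mathcal LG=-\delta_0$. Take a smooth cutoff $\xi$, equal to $1$ near the origin and supported in $\{|c|<1,|h|<1/2\}$. Then
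$$S:=\mathcal L(\xi G)+\delta_0=G\,\mathcal L\xi+\nabla\xi\cdot\nabla G$$
is smooth. Integration by parts gives $\int S\Phi=\Phi(0,0)$ whenever $\partial_h\Phi=\frac12\Delta\Phi$. Let $S_\rho$ be the periodization of $\rho^{-D-2}S(c/\rho,h/\rho^2)$. ∎

We now solve the problem with random widths. This is the only step that uses the integral test.

**Lemma 5 (A balanced mixture under the peak).** *Suppose $I(\Omega)<\infty$. Let $\mu_0$ be a balanced mixture supported in $\{h\ge h_0\}$, where $h_0>0$, and let $0<\eta\le1$. There is a smooth $a:\mathbb T\to[0,h_0]$, vanishing only at $0$, with the following property. For every sufficiently small $r_0$, put*
$$H(c)=\begin{cases}\Omega(|c|),&|c|<r_0,\\1,&|c|\ge r_0,\end{cases}\qquad P=\{(c,h):|c|<r_0,\ |c|^2/2<h<|c|^2\}.$$
*Then $a\le H/2$ and $H\le1$, and there is a balanced mixture $\mu_*$ such that:*

1. *$\mu_*$ is concentrated on $\{a(c)\le h\le H(c)\}$, a set containing $P$;*
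2. *$\mu_*\ge(\eta/16)\,dc\,dh$ on $P$;*
3. *$\mu_*\ge(1-\eta)\mu_0$ over $\{|c|\ge r_0\}$.*

*Proof.* *Step 1: Choose a distribution function for $h$.* Monotonicity and $I(\Omega)<\infty$ give $r^D\Omega(r)^{-D/2}\to0$. Take $r_0<1/2$ with $r^2\le\Omega(r)\le1$ for $r\le r_0$. The region from which we must remove mass is
$$\Gamma=\{(c,h):0<|c|<r_0,\ \Omega(|c|)\le h\le1\}.$$
Define
$$J=\int_\Gamma h^{-D/2-1}\,dc\,dh,\qquad E(h)=\int_{\Gamma\cap\{h\le h'\le2h\}}(h')^{-D/2-2}\,dc'\,dh' .$$
The function $E$ is continuous on $(0,1]$, and $\int_0^1E=J/2$. Also
$$J\le\frac2D\int_{B_{r_0}}\Omega(|c|)^{-D/2}\,dc\longrightarrow0\quad\text{as }r_0\to0 .$$
Set $A=8C_S/\eta$ and require $AJ\le1$. Define $F$ by $F(0)=0$ and $F'(h)=\frac12(1-AJ/2)h^{-1/2}+AE(h)$. Then $F(1)=1$ and
$$F'(h)\ge\tfrac14h^{-1/2}+AE(h).\tag{6}$$

*Step 2: Impose the lower barrier.* Let $\phi(c)=\sum_i\sin^2(\pi c_i)\asymp|c|^2$ and $a=\delta^2\phi^2$. Take $\delta>0$ small enough that
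$$3a(c)\le\min\{h_0,\ 1/2,\ |c|^2/8\}.$$
The constants below depend only on $D$, so $\delta$ can be chosen independently of $r_0$. Direct differentiation gives
$$|\nabla\log a|^2+|\nabla^2\log a|\le C/\phi=C\delta/\sqrt a .$$

Fix a nondecreasing $\psi\in C^2(\mathbb R)$, equal to $0$ on $(-\infty,0]$, to $y^3$ for small $y>0$, and to $1$ on $[1,\infty)$. Then $\psi''\ge-C\psi$. For $h>0$ put $\chi(c,h)=\psi(\log(h/a(c)))$, with $\chi(0,h)=1$. This function is $0$ for $h\le a$ and $1$ for $h\ge3a$. In between, for small $\delta$,
$$\begin{aligned}\mathcal L\chi&=\psi'\big(h^{-1}-\tfrac12\Delta\log a\big)+\tfrac12\psi''|\nabla\log a|^2\\&\ge\psi'\big(h^{-1}-C\delta h^{-1/2}\big)-C\delta h^{-1/2}\chi\ \ge\ -C\delta h^{-1/2}\chi .\end{aligned}\tag{7}$$

Let $\beta(c)=\int_0^1F(h)(1-\chi(c,h))\,dh$. For $j=0,1,2$ we have $|\nabla^j\beta|\le Ca\phi^{-j/2}$ off the origin. Hence $\beta\in C^2(\mathbb T)$, with norm $O(\delta^2)$. Define
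$$u=F\chi+\beta\kappa,\qquad m=\mathcal Lu=F'\chi+F\mathcal L\chi+\mathcal L(\beta\kappa).$$
Since $\chi=1$ on the support of $\kappa$, (6) and (7) give, for small $\delta$,
$$m\ge\tfrac12F'\chi\ge0.\tag{8}$$

By the choice of $\beta$, $\int_0^1u\,dh=\int_0^1F$ does not depend on $c$. For $c\ne0$, $u$ vanishes near $(c,0)$ and $u(c,1)=1$. Hence $\int_0^1m\,dh=1$, so $m$ is a mixture. It vanishes for $h<a$. As $h\to0$, $u\to0$ uniformly, so integrating (5) shows that $m$ is balanced.

Let $\mu_1=(1-\eta)\mu_0+\eta m$, with tail $q_1$.

*Step 3: Impose the upper barrier.* For bounded $g$, define
$$(Tg)(c,h)=\int_\Gamma g(c',h')\,S_{\sqrt{h'}}(c-c',h-h')\,dc'\,dh' .$$
On $\Gamma$ we have $|c'|\le\sqrt{h'}$. So the kernel vanishes unless $h\le h'\le2h$ and $|c|^2\le8h$. In particular, $Tg$ vanishes at $h=1$ and for $h<|c|^2/8$. Lemma 4 gives
$$\widehat{Tg}=\widehat{g1_\Gamma},\qquad\|Tg\|_\infty\le C_SJ\|g\|_\infty,\qquad|\partial_hTg|\le C_SE(h)\|g\|_\infty1_{\{|c|^2\le8h\}} .$$

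Since $C_SJ\le1/8$, the series $q_2=\sum_{n\ge0}T^nq_1$ converges, with $\|q_2\|_\infty\le2$ and $q_2=q_1+Tq_2$. On $\{|c|^2\le8h\}$ we have $\chi=1$. Therefore (6) and (8) give $|\partial_hTq_2|\le\eta m/2$. It follows that
$$\mu_2:=\mu_1-\partial_hTq_2\ \ge\ (1-\eta)\mu_0+\tfrac\eta2m$$
is a mixture with tail $q_2$, concentrated on $\{h\ge a\}$.

Let $\mu_*$ be the image of $\mu_2$ under $(c,h)\mapsto(c,\min\{h,H(c)\})$. Its tail is $q_2-q_21_\Gamma$ almost everywhere, with transform $\hat q_2-\widehat{Tq_2}=\hat q_1$. So $\mu_*$ is balanced. Properties 1 and 3 follow from the construction. Property 2 holds because $m\ge1/8$ and $h<H$ on $P$. ∎

**Lemma 6 (Cancelling an error with narrower units).** *Let $O=U\times(h_1,h_2)$, where $U\subset\mathbb T$ is nonempty and open and $0<h_1<h_2<h_3\le1$. Let $\zeta_n$ be signed measures on $\mathbb T\times[h_3,1]$, with total mass zero and total variation at most $2$, converging weakly to zero. Then there are $g_n\in C_c^\infty(O)$ with*
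$$\hat g_n=\hat\zeta_n,\qquad\int g_n(c,h)\,dh=0\ \text{ for all }c,\qquad\|g_n\|_\infty\to0 .$$

*Proof.* Choose a nonempty open box $U'\times(h_1',h_2')$ with closure in $O$. Define a real function $y_n$ of mean zero by
$$\int y_n(c)\,e^{2\pi ik\cdot c}\,dc=-\Lambda_k^{-1}e^{\Lambda_kh_2'}\,\hat\zeta_n(k),\qquad k\ne0 .$$
These coefficients tend to zero and are bounded by $2\Lambda_k^{-1}e^{-\Lambda_k(h_3-h_2')}$. Hence $\|y_n\|_2\to0$.

Let $v_n$ be a real control from Theorem 4 for $y_n$, $U'$ and $R=h_2'-h_1'$. Put $z_n(c,h)=v_n(c,h_2'-h)$ on the smaller box, and zero elsewhere. Then $\|z_n\|_2\to0$, and Duhamel's formula gives $\hat z_n(k)=\hat\zeta_n(k)/\Lambda_k$ for $k\ne0$.

For a small fixed $\rho$, set $g_n=\partial_h(S_\rho*z_n)$. It lies in $C_c^\infty(O)$, has zero integral in $h$, and tends to zero uniformly. By Lemma 4, $\hat g_n(k)=\Lambda_k\hat z_n(k)=\hat\zeta_n(k)$, including at $k=0$. ∎

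The last lemma is the standard approximation of Young measures, with the constraints we need.

**Lemma 7 (Replacing randomness by oscillation).** *Let $W\subset\mathbb T$ be open. Let $a$ and $\tau_0$ be smooth on $\mathbb T$ and $H$ continuous on $\overline W$, with $0\le a<H\le1$ and $a\le\tau_0\le H$ there. Suppose that, over $W$, a mixture $\mu$ is concentrated on $\{a\le h\le H\}$ and dominates $(1-\vartheta)[\tau_0]$, where $0\le\vartheta\le1$.*

*Then there are smooth $\tau_n$ on $W$, equal to $a$ outside compact subsets, such that $a\le\tau_n\le H$ and $[\tau_n]\to\mu$ weakly over $W$. For every cube $Q$,*
$$\limsup_n|\{\tau_n\ne\tau_0\}\cap W\cap Q|\le\vartheta|Q| .$$

The choice $\vartheta=1$, $\tau_0=a$ makes the domination hypothesis vacuous.

*Proof.* Partition $W$ into finitely many Borel cells of diameter at most $1/n$. In each cell choose a subset of relative measure $\vartheta$. On it choose a function $\sigma$ that sends Lebesgue measure to the $h$-marginal of $\mu-(1-\vartheta)[\tau_0]$ over the cell. Truncate $\sigma$ to $[a,H]$, which changes it by $o(1)$ uniformly.

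Let $W'$ be the union of these subsets. By uniform continuity, the graph of the function equal to $\sigma$ on $W'$ and to $\tau_0$ elsewhere converges weakly to $\mu$.

By Lusin's theorem, choose compact sets $K_1\subset W'$ and $K_2\subset W\setminus W'$ that omit measure at most $1/n$, with $\sigma$ continuous on $K_1$. Since $a<H$ on $\overline W$, extension and mollification give a smooth $\sigma'$ between $a$ and $H$, within $1/n$ of $\sigma$ on $K_1$. Take cutoffs $\xi_i\in C_c^\infty(W;[0,1])$ with disjoint supports and $\xi_i=1$ on $K_i$. Then
$$\tau_n=a+\xi_1(\sigma'-a)+\xi_2(\tau_0-a)$$
has all the stated properties. ∎

### C.2 Main theorems

**Proposition 1 (From mixtures to functions).** *Suppose $I(\Omega)<\infty$. Let $\tau_0:\mathbb T\to[h_0,1]$ be smooth, with $h_0>0$. Let $\mu_0\ge(1-\eta)[\tau_0]$ be a balanced mixture supported in $\{h\ge h_0\}$, where $0<\eta\le1$. For every positive integer $N$ there is a continuous $\tau:\mathbb T\to[0,1]$ such that:*

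- *$[\tau]$ is balanced;*
- *$\tau$ is smooth and positive off $0$, and $\tau(c)\le\Omega(|c|)$ near $0$;*
- *$|\{\tau\ne\tau_0\}\cap Q|\le4\eta|Q|$ for each cube $Q$ of the grid of side $1/N$.*

*Proof.* Apply Lemma 5, taking $r_0$ so small that $|B_{r_0}|\le\eta N^{-D}$.

*Choose the annuli.* Put $W_0=\{|c|>r_0\}$. Given $r_j$, let $a_j=\min_{|c|\ge r_j}a(c)>0$. The open set $P$ accumulates at $(0,0)$. It therefore contains an open box $O_j=U_j\times(h_1,h_2)$ with
$$0<h_1<h_2<a_j,\qquad\overline{U_j}\subset\{0<|c|<r_j\}.$$
Choose $0<r_{j+1}\le r_j/2$ so that $U_j\subset W_{j+1}:=\{r_{j+1}<|c|<r_j\}$. On each $W_j$, the function $H$ extends continuously to the closure.

*Replace one annulus at a time.* We construct balanced mixtures $\mu^{(j)}$, starting with $\mu^{(0)}=\mu_*$. Each is concentrated on $\{a\le h\le H\}$, equals $[\tau]$ over $W_0,\dots,W_{j-1}$, and equals $\mu_*$ over $B_{r_j}$.

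Apply Lemma 7 to $\mu^{(j)}$ over $W_j$. For $j=0$ use the given $\tau_0$ and $\vartheta=1-(1-\eta)^2\le2\eta$, as permitted by property 3 of Lemma 5. For $j\ge1$ use the vacuous choice. The errors
$$\zeta_n=\big(\mu^{(j)}-[\tau_n]\big)\big|_{W_j\times[0,1]}$$
satisfy the hypotheses of Lemma 6 with $h_3=a_j$. Let $g_n$ be the resulting corrections in $O_j$.

Fix $n$ with $\|g_n\|_\infty\le\eta/16$. For $j=0$, require also that $\{\tau_n\neq\tau_0\}\cap W_0$ fill at most a fraction $3\eta$ of each grid cube. Set $\tau=\tau_n$ on $W_j$ and
$$\mu^{(j+1)}=\mu^{(j)}-\zeta_n+g_n .$$
This measure is balanced and has Lebesgue $c$-marginal. It is nonnegative because $\mu^{(j)}=\mu_*\ge\eta/16$ on $O_j$. Only the parts over $W_j$ and $W_{j+1}$ have changed, so the induction continues.

*Pass to the limit.* Set $\tau=a$ on the spheres $|c|=r_j$ and at $0$. Near each sphere $\tau=a$, so $\tau$ is smooth off $0$. The bounds $a\le\tau\le H$ give positivity off $0$, the bound near $0$, and continuity there. The grid bound follows from the choices of $r_0$ and of the first replacement. Finally, $[\tau]-\mu^{(j+1)}$ has total variation at most $2|B_{r_j}|\to0$, so $[\tau]$ is balanced. ∎

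**Proof of Theorem 1(b).** Apply Proposition 1 with $\tau_0\equiv1$, $\mu_0=[\tau_0]$ and $\eta=1$. Let $t=1+\tau$ and $\lambda=(4s_0^2t)^{-D/2}$. This intensity is exactly decoupled by (4). It is nonconstant because $\tau$ vanishes only at $0$ on $\mathbb T$, and it has the required regularity and peak. ∎

**Proof of Theorem 2.** Write $\epsilon=s_0^{-2}$ and $t=\epsilon\theta$, where $\theta=\lambda^{-2/D}/4$. Let $t_0=\frac14\min t$ and $\tau_0=t-t_0\ge3t_0$. Constants may depend on $\lambda$, and $\epsilon$ is small.

*Step 1: Build a nearby balanced mixture.* Define
$$g_1(c,h)=t_0^{-1}\big(V_{\tau_0-h}(c)-1\big)\quad\text{for }t_0\le h\le2t_0,$$
and $g_1=0$ otherwise. For each such $h$, Gaussian convolution gives
$$\int_{\mathbb T}V_{\tau_0-h}(c)\,e_k(c,h)\,dc=\widehat{[\tau_0]}(k).$$
So $[\tau_0]-g_1$ is balanced. By Lemma 2, $|g_1|\le C\epsilon/t_0$.

To restore the marginal, let $y(c)=\int g_1\,dh$. This function is smooth, has mean zero, and is $O(\epsilon)$. The mean-zero solution of $\frac12\Delta Y=y$ is also $O(\epsilon)$, since the Green function of $\mathbb T$ is integrable. Put
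$$g_2=\mathcal L(Y\kappa)=Y\kappa'+y\kappa .$$
It is balanced by (5), and $\int g_2\,dh=y$.

Consider the probability density $\omega(h)=(2t_0)^{-1}1_{[t_0,2t_0]}(h)+1_{[1/2,1]}(h)$. We have $|g_1|+|g_2|\le\eta\omega$ for some $\eta=C\epsilon\le1$. Hence
$$\mu_0=(1-\eta)\big([\tau_0]-g_1+g_2\big)+\eta\omega$$
is a balanced mixture, supported in $\{h\ge t_0\}$, that dominates $(1-\eta)[\tau_0]$.

*Step 2: Compare covariances.* Apply Proposition 1 with $N=\lceil s_0\rceil$, and set $\tilde t=t_0+\tau$ and $\tilde\lambda=(4s_0^2\tilde t)^{-D/2}$. By (4), this intensity has the properties in Theorem 1(b). The periodic set $X=\{\tilde t\ne t\}$ fills at most a fraction $4\eta$ of each grid cube, which proves the first bound.

These cubes have side at most $\sqrt\epsilon$, and $p_{t(c)}\le Cp_{\epsilon\max\theta}$. Therefore
$$\int_Xp_{t(c)}(x-c)\,dc\le C\eta\sum_Q|Q|\sup_{c\in Q}p_{\epsilon\max\theta}(x-c)\le C\epsilon .$$
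Since $V_{\tilde t}=1$, Lemma 2 gives
$$\int_Xp_{\tilde t(c)}(x-c)\,dc=1-V_t(x)+\int_Xp_{t(c)}(x-c)\,dc\le C\epsilon .$$
The integrands in (1) for $t$ and $\tilde t$ agree outside $X$, so $|K_{\tilde t}-K_t|\le C\epsilon$.

*Step 3: Show optimality.* Every periodic exactly decoupled $\tilde\lambda$ has $V_{\tilde t}=1$. Each Gaussian has unit mass, so
$$2\,\big|\{\tilde\lambda\ne\lambda\}\cap[0,1]^D\big|\ge\|V_t-1\|_{L^1(\mathbb T)},\qquad\sup_{x,d}|K_{\tilde t}-K_t|\ge\|V_t-1\|_\infty .$$
A nonconstant periodic $\theta$ has $\Delta\theta\not\equiv0$. By Lemma 2, both right-hand sides are at least a positive multiple of $\epsilon$ for small $\epsilon$. ∎
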